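# A SHORT PROOF OF THE CHARACTERIZATION OF THE Q-PROPERTY OF A REAL MULTIPLICATIVE TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balaji and Parthasarathy proved that, for a real normal matrix $A$, the transformation $X\mapsto AXA^T$ on real symmetric matrices has the Q-property exactly when $A$ is positive or negative definite. A short proof of their theorem is given. A separate argument extends the theorem to all real square matrices.

**Key words.** Semidefinite linear complementarity problem, Q-property, Normal matrix, Multiplicative transformation.

**AMS subject classifications.** 90C33, 15A63.

## 1. Introduction.

Denote by $S^n$ the space of real symmetric $n\times n$ matrices, and write $X\succeq 0$ when $X\in S^n$ is positive semidefinite. Given a linear map $L:S^n\to S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem $\mathrm{SDLCP}(L,Q)$ asks for $X\in S^n$ with

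$$X\succeq 0,\qquad Y:=L(X)+Q\succeq 0,\qquad XY=0.$$

Background on this problem can be found in [2]. If a solution exists for every $Q\in S^n$, then $L$ is said to have the *Q-property*. This note concerns the multiplicative transformation $M_A(X):=AXA^T$, where $A\in R^{n\times n}$. The matrix $A$, symmetric or not, is called *positive definite* if $x^TAx>0$ for all $x\neq0$, and *definite* if $A$ or $-A$ is positive definite.

It is known that $\mathrm{SDLCP}(M_A,Q)$ is uniquely solvable for every $Q$ exactly when $A$ is definite; see Gowda, Song and Ravindran [3]. The harder question is whether solvability alone forces definiteness. Sampangi Raman [5] showed that it does for symmetric $A$. Balaji and Parthasarathy [1] extended this to normal $A$, as he had conjectured, and left the general case open. More recently, Sivakumar [6] determined for which $A$ of rank one every feasible instance is solvable.

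The proof in [1] reduces $A$ by congruence to one of three block forms. Each form is treated separately, two of them by further changes of basis and computations with the entries of a supposed solution. We retain one idea from that proof: a suitable $Q$ forces any solution to have rank one [1, Lemma 2.10]. The rest is replaced by a single identity, (2.2) below, obtained by multiplying the complementarity equation by the sign of the symmetric part of $A$. Section 2 contains the complete proof. Section 3, which that proof does not need, removes the assumption of normality. We know of no earlier proof of this extension.

Apart from elementary linear algebra, we use only the following theorem of Karamardian [4], and only for the previously known implication that definiteness gives solvability.

**Theorem 1.1.** *A linear map $L:S^n\to S^n$ has the Q-property whenever $X=0$ is the only solution of $\mathrm{SDLCP}(L,0)$ and the only solution of $\mathrm{SDLCP}(L,I)$.*

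Throughout, we put

$$S:=\tfrac12(A+A^T),\qquad K:=\tfrac12(A-A^T).$$

Thus $x^TAx=x^TSx$ for all $x$, and $A$ is normal if and only if $SK=KS$. A *hyperplane* is a subspace of $R^n$ of dimension $n-1$. A matrix $Q\in S^n$ is *positive definite on* a subspace $H$ if $h^TQh>0$ for all nonzero $h\in H$.

## 2. Main Result.

The first lemma is the rank one reduction of [1], in the form that we need.

**Lemma 2.1.** *Let $A\in R^{n\times n}$. Suppose that $Q\in S^n$ is positive definite on a hyperplane but is not positive semidefinite. If $\mathrm{SDLCP}(M_A,Q)$ has a solution, then there is $x\in R^n$ such that*

$$Qx+cAx=0,\qquad\text{where } c:=x^TAx\neq0. \tag{2.1}$$

*Proof.* Let $X$ be a solution and $Y:=AXA^T+Q$. Since $AXA^T\succeq0$, the matrix $Y$ is positive definite on the same hyperplane as $Q$, so $\dim\ker Y\le1$. As $YX=(XY)^T=0$ and $X\succeq0$, we can write $X=xx^T$ with $Yx=0$. This is the equation in (2.1). Here $x\ne0$, for otherwise $Q=Y\succeq0$. Finally, $Q$ has $n-1$ positive eigenvalues and one negative eigenvalue. Hence $Qx\neq0$, and so $c\neq0$. $\square$

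The next lemma is the heart of the proof.

**Lemma 2.2.** *If $A\in R^{n\times n}$ is normal and not definite, then $M_A$ does not have the Q-property.*

*Proof.* Let $u_1,\dots,u_n$ be an orthonormal basis with $Su_k=\lambda_ku_k$. With the convention $\operatorname{sgn}0=0$, define symmetric matrices $J$ and $G$ by

$$Ju_k=(\operatorname{sgn}\lambda_k)\,u_k,\qquad Gu_k=\begin{cases}|\lambda_k|\,u_k&\text{if }\lambda_k\neq0,\\ u_k&\text{if }\lambda_k=0.\end{cases}$$

Then $G$ is positive definite, $JG=S$ and $JS\succeq0$. Since $A$ is not definite, there are indices $i$ and $j$, possibly equal, with $\operatorname{sgn}\lambda_i=-\operatorname{sgn}\lambda_j$. Put

$$E:=u_iu_j^T+u_ju_i^T,\qquad Q:=G-tE,$$

where $t$ is so large that $(u_i+u_j)^TQ(u_i+u_j)<0$. This is possible because $(u_i+u_j)^TE(u_i+u_j)>0$. The quadratic form of $E$ vanishes on the hyperplane $u_i^{\perp}$, so $Q$ is positive definite there. Thus $Q$ satisfies the hypotheses of Lemma 2.1.

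The matrix $JE=(\operatorname{sgn}\lambda_i)(u_iu_j^T-u_ju_i^T)$ is skew-symmetric. So is $JK$, because $J$ is a polynomial in $S$ and therefore commutes with $K$. Consequently, for every $x\in R^n$,

$$x^TJQx=x^TSx=x^TAx\qquad\text{and}\qquad x^TJAx=x^TJSx\ge0.$$

If $\mathrm{SDLCP}(M_A,Q)$ had a solution, then $x$ and $c$ as in (2.1) would satisfy

$$0=x^TJ(Qx+cAx)=c\,(1+x^TJSx). \tag{2.2}$$

This is impossible, since $c\neq0$ and $x^TJSx\geq0$. $\square$

**Example 2.3.** Let $A$ be block diagonal with blocks $I+W_1$ and $-(I+W_2)$, where $W_1$ and $W_2$ are skew-symmetric. This is the case treated in [1, Lemmas 2.9–2.14]. Here $G=I$ and $J=S$. Let $e_1,\dots,e_n$ be the standard basis. The choice $u_i=e_1$, $u_j=-e_n$, $t=2$ gives $Q=I+2(e_1e_n^T+e_ne_1^T)$, the test matrix used in [1], and (2.2) reads $c(1+x^Tx)=0$.

The following lemma is known [3]. We include a proof so that the main theorem does not depend on it as a citation.

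**Lemma 2.4.** *If $A\in R^{n\times n}$ is definite, then $\mathrm{SDLCP}(M_A,Q)$ has exactly one solution for each $Q\in S^n$.*

*Proof.* Since $M_{-A}=M_A$, we may take $A$ positive definite. Let $X_1,X_2$ be solutions, and put $Y_k:=AX_kA^T+Q$ and $D:=X_1-X_2$. Then

$$DADA^T=(X_1-X_2)(Y_1-Y_2)=-X_1Y_2-X_2Y_1. \tag{2.3}$$

Suppose that $X_1Y_2\neq0$. Then $Z:=X_1^{1/2}Y_2^{1/2}\ne0$, and $X_1Y_2$ has the same eigenvalues as $ZZ^T$. Hence $X_1Y_2x=\lambda x$ for some $\lambda>0$ and some real $x\neq0$. From $Y_1X_1=0$ we get $Y_1x=0$. So (2.3) shows that $y:=DA^Tx$ satisfies $DAy=-\lambda x$, and therefore

$$y^TAy=x^TADAy=-\lambda\,x^TAx<0,$$

a contradiction. Thus $X_1Y_2=0$, and by symmetry $X_2Y_1=0$. As $A$ is nonsingular, (2.3) now gives $DAD=0$. Hence $(Dw)^TA(Dw)=0$ for all $w$, and $D=0$.

This proves uniqueness. In particular, $X=0$ is the only solution for $Q=0$ and for $Q=I$, so existence follows from Theorem 1.1. $\square$

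We can now prove the theorem of Balaji and Parthasarathy [1, Theorem 2.18].

**Theorem 2.5.** *For a normal matrix $A\in R^{n\times n}$, the following statements are equivalent:*

(i) *$A$ or $-A$ is positive definite.*

(ii) *For every $Q\in S^n$, $\mathrm{SDLCP}(M_A,Q)$ has exactly one solution.*

(iii) *$M_A$ has the Q-property.*

*Proof.* Lemma 2.4 gives (i) $\Rightarrow$ (ii), the implication (ii) $\Rightarrow$ (iii) is trivial, and Lemma 2.2 gives (iii) $\Rightarrow$ (i). $\square$

## 3. An Extension.

Normality was used above only to make $JK$ skew-symmetric. For a general matrix, we apply Lemma 2.1 with a different $Q$, chosen so that the number $c$ is determined in advance.

**Lemma 3.1.** *Let $A\in R^{n\times n}$ and $v\in R^n$ satisfy $v^TAv=0$ and $A^Tv\neq0$. Suppose that $Q\in S^n$ is positive definite on a hyperplane $H$ and that $Qv=A^Tv$. If $\mathrm{SDLCP}(M_A,Q)$ has a solution, then there is $x\in R^n$ with*

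$$Qx=Ax\qquad\text{and}\qquad x^TQx=-1. \tag{3.1}$$

*Proof.* Since $v^TQv=0$ and $Qv\neq0$, the matrix $Q$ is not positive semidefinite. Take $x$ and $c$ from Lemma 2.1. Then $x^TQx=-c^2<0$, so $v$ and $x$ span a plane. If $v^TQx=0$, then the quadratic form of $Q$ is nonpositive on this plane. That cannot happen, as the plane contains a nonzero vector of $H$. Hence $v^TQx\neq0$. Since $v^TA=v^TQ$, multiplying (2.1) by $v^T$ gives $(1+c)\,v^TQx=0$. Thus $c=-1$, and (3.1) follows. $\square$

**Theorem 3.2.** *Statements* (i)–(iii) *of Theorem 2.5 are equivalent for every $A\in R^{n\times n}$.*

*Proof.* In view of Lemma 2.4, only (iii) $\Rightarrow$ (i) needs proof. Suppose that $M_A$ has the Q-property and that $A$ is not definite.

Lemma 2.1, applied with $Q=\operatorname{diag}(-1,1,\dots,1)$, shows that the form $z^TAz$ is not identically zero. Replacing $A$ by $-A$ if necessary, we may assume that the open set $\Omega:=\{z:z^TAz>0\}$ is nonempty. Since $A$ is not definite, continuity gives a unit vector $v$ with $v^TAv=0$. Moreover $A^Tv\neq0$. Otherwise $v^T(AXA^T-I)v=-1$ for all $X$, and $\mathrm{SDLCP}(M_A,-I)$ would have no solution.

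*Case 1: $Kv=0$.* Put $Q:=S+t(I-vv^T)$, with $t>0$ so large that $Q$ is positive definite on $v^\perp$. Then $Qv=Sv=A^Tv$, so Lemma 3.1 provides $x$ satisfying (3.1). Now

$$0=x^T(Q-A)x=t\,x^T(I-vv^T)x.$$

Hence $x$ is a multiple of $v$. This gives $x^TQx=0$, contrary to (3.1).

*Case 2: $Kv\neq0$.* As $\Omega$ is open and nonempty, it contains a vector $z$ with $v^TKz\neq0$. The hyperplane $H:=(Kz)^\perp$ contains $z$ but not $v$. Put

$$R:=\frac{(Az)(Az)^T}{z^TAz}+\Big(I-\frac{zz^T}{z^Tz}\Big).$$

Then $Rz=Az$. Also, $R$ is positive definite: both summands are positive semidefinite, and the form of the second vanishes only on multiples of $z$, while the form of the first is positive at $z$.

Since $R^n=H\oplus\operatorname{span}\{v\}$, there is a unique $Q\in S^n$ such that

$$Qv=A^Tv\qquad\text{and}\qquad h^TQh'=h^TRh'\quad\text{for all }h,h'\in H.$$

Indeed, these conditions prescribe a symmetric bilinear form on a basis made up of $v$ and a basis of $H$. The matrix $Q$ is positive definite on $H$. Furthermore $Qz=Az$, because $v^TQz=v^TAz$ and $h^TQz=h^TRz=h^TAz$ for all $h\in H$.

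Let $x$ be given by Lemma 3.1. Then

$$2x^TKz=x^TAz-z^TAx=x^TQz-z^TQx=0.$$

Thus $x\in H$, and so $x^TQx\ge0$, again contrary to (3.1). $\square$
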